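# A Quasi-Polynomial Local Method for Almost Degenerate Nonlinear Programs with Quadratic Growth, and a Conditional Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear programs with $n$ variables and $m$ constraints near a minimum where all constraints are active, and where quadratic growth and the Mangasarian–Fromovitz constraint qualification hold with known constants. Nothing is assumed about the rank or conditioning of the Jacobian, so other local minima may lie arbitrarily close to the solution. We construct a randomized method that, with high probability, converges R-linearly with rate $1/2$. For fixed constants and derivative bounds, an iteration solves $\exp(O(\log n\log m))$ convex problems of polynomial size, up to a logarithmic factor. The starting point must lie in a ball whose radius depends only on these constants and, for nonquadratic data, on $m$ and the modulus of continuity of the Hessians. Under the randomized gap exponential time hypothesis, the exponent $\log n\log m$ is optimal up to a constant factor, even for quadratic data. Under the same hypothesis, no quasi-polynomial method exists if inactive constraints with arbitrarily small slack are allowed.

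## 1. Introduction

Anitescu [4] proved that a local minimum satisfying quadratic growth and the Mangasarian–Fromovitz constraint qualification (MFCQ) is an isolated stationary point. He deduced that $L_\infty$ penalty sequential quadratic programming (SQP) converges to it linearly. His motivation was that large nonlinear programs (NLPs) are often *almost* degenerate: the Jacobian of their active constraints is badly conditioned. He asked how far convergence depends on this conditioning.

His theorems allow the Jacobian to lose rank, but they hold on a neighborhood that depends on its conditioning. An example in Section 2 shows that this neighborhood can collapse while the constants in the assumptions stay fixed. The question thus remains whether these assumptions suffice to find the minimum of an almost degenerate program, and at what cost.

We study

$$\min_x f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

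where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, and $n,m\ge2$. We make the assumptions of [4], with explicit positive constants, on a closed ball $B(x^*,R)$.

- **(A1)** All constraints are active: $g(x^*)=0$.
- **(A2)** For some unit vector $p$, we have $\nabla g_i(x)^Tp\le-\zeta$ on the ball, for all $i$.
- **(A3)** Feasible points of the ball satisfy $f(x)\ge f(x^*)+\sigma\|x-x^*\|^2$.
- **(A4)** The functions $f,g_i$ are twice continuously differentiable. On the ball, their gradients have norm at most $c_1$ and their Hessians have spectral norm at most $c_2$. We take $c_2\ge\sigma$.

For fixed $R,\zeta,\sigma,c_1,c_2$, the cost turns out to be quasi-polynomial. Theorem 1 gives a randomized method that halves a bound on the distance to $x^*$ by solving $\exp(O(\log n\log m))$ convex problems. It requires a starting ball that is small in terms of these constants and on which the Hessians vary little. Neither the ball nor the work depends on the conditioning of the Jacobian.

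Theorem 2 shows that this exponent is optimal if the randomized gap exponential time hypothesis (Gap-ETH) holds. Under that hypothesis, no modification of SQP with polynomial work per iteration converges linearly uniformly over this class.

Theorem 2 also explains (A1). For a single problem, (A1) is arranged by discarding the inactive constraints. If constraints with tiny slack are left unidentified, Gap-ETH implies that the cost becomes exponential in a power of $n+m$.

These are complexity results. The constants in our exponent are far too large for practical use.

### 1.1. Earlier Work, Framework, and Notation

Stabilized SQP [22, 14, 23] converges superlinearly on degenerate problems under second-order conditions on individual multipliers. The method of [5] needs only MFCQ and quadratic growth, but has nonconvex subproblems. The neighborhoods in these results depend on the problem. Global minimization of quadratic models avoids this dependence, but the general algorithms [13, 9] are exponential in the number of constraints, and grid search is exponential in $n$. We know of no earlier subexponential bound under (A1)–(A4).

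Recent additive approximation results are also related. Bernasconi et al. [8] give quasi-polynomial schemes for polynomials of bounded range, and Gay et al. [12] give dimension-free rounding for bounded quadratic forms on the sphere. There the error is measured against the size of the whole polynomial. On a ball of radius $r$, our constraints may vary by order $r$, while we must resolve differences of order $r^2$. Linear convergence therefore requires an error bound that ignores the size of the linear terms.

We borrow several tools. Reducing the covariance of a relaxation before rounding it is an idea from the sum-of-squares literature [7], and a logarithmic loss in randomized rounding appears in [16]. Lemma 5 uses the matrix exponentiated gradient update [20], applied to the prediction of quadratic measurements in [1]. The lower bound uses isolation by hashing [21], in a local form related to [10, 6]. It also uses blocks of square-root size, as in the quasi-polynomial lower bounds of [2, 18].

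We use the following form of Gap-ETH [11, 15]. The bound on occurrences is obtained by the linear-size reduction of [17].

**Gap-ETH.** *There are constants $\gamma_0,\delta_0,\Delta>0$ with the following property. Consider 3-CNF formulas with $N$ clauses and at most $\Delta$ occurrences of each variable. No randomized algorithm with running time $O(2^{\gamma_0N})$ and error probability at most $1/3$ distinguishes satisfiable formulas from those in which every assignment violates more than $\delta_0N$ clauses.*

We write $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices, and $y\circ y$ for the componentwise square of a vector. Set

$$c_\phi=\frac{c_1+\sigma R}{\zeta},\qquad M=(1+c_\phi)c_2,\qquad \kappa=\frac{2M}{\sigma},\qquad R_1=\frac{\zeta R}{2c_1}.$$

Let $P(x)=\max\{0,g_1(x),\dots,g_m(x)\}$. The exact penalty function is

$$\phi=f+c_\phi P=\max_{0\le i\le m}F_i,\qquad F_0=f,\quad F_i=f+c_\phi g_i .$$

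The Hessians of the $F_i$ have norm at most $M$. By (A1), $F_i(x^*)=\phi^*:=f(x^*)$ for every $i$.

## 2. Stationary Points of Almost Degenerate NLPs

The growth of $\phi$ is unaffected by ill-conditioning. The next statement is [4, Lemma 2] with explicit constants.

**Lemma 1.** *For $x\in B(x^*,R_1)$ we have $\phi(x)\ge\phi^*+(M/\kappa)\|x-x^*\|^2$.*

*Proof.* Let $\alpha=P(x)/\zeta$. Then $\alpha\le c_1R_1/\zeta=R/2$. Also $R_1\le R/2$, because $\zeta\le c_1$. Hence $x+\alpha p\in B(x^*,R)$, and this point is feasible by (A2). By (A3),

$$f(x)\ge\phi^*+\sigma\|x+\alpha p-x^*\|^2-c_1\alpha\ge\phi^*+\tfrac\sigma2\|x-x^*\|^2-(\sigma\alpha+c_1)\alpha .$$

The subtracted term is at most $c_\phi P(x)$, and $\sigma/2=M/\kappa$. ∎

The radius of isolation is not uniform. For $0<\delta\le1$, consider

$$\min z\quad\text{subject to}\quad z\ge u^2,\qquad z\ge4\delta u-3u^2 .$$

Assumptions (A1)–(A4) hold at the origin with $(R,\zeta,\sigma,c_1,c_2)=(1,1,\frac12,11,6)$. The two parabolas cross again at $u=\delta$, with slopes $2\delta$ and $-2\delta$. Thus $(\delta,\delta^2)$ is another strict local minimum. A uniform method must be able to leave such minima at every scale.

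## 3. Linear Convergence Independent of the Conditioning

Define

$$\Lambda=\ln(4m+4),\qquad \eta=\frac1{\lceil500\kappa^2\sqrt\Lambda\,\rceil}.$$

We call a radius $r>0$ *admissible* if $4r\le R_1$ and

$$\|\nabla^2h(x')-\nabla^2h(x'')\|\le\eta c_2/5\quad\text{for all }x',x''\in B(x^*,4r),\ h\in\{f,g_1,\dots,g_m\}. \tag{2}$$

For quadratic data, (2) always holds. For $L$-Lipschitz Hessians it holds when $40Lr\le\eta c_2$.

### 3.1. Technical Results

In this subsection, $r$ is admissible and $\|x-x^*\|\le r$. We put $u^*=(x^*-x)/r$, so that $\|u^*\|\le1$.

For $y\in B(x,r)$, let $S(y)$ be a feasible point that solves

$$\min_{x'\in B(x,r)}\ \max_i\{F_i(y)+\nabla F_i(y)^T(x'-y)\}+\tfrac M2\|x'-y\|^2 \tag{3}$$

to within $Mr^2/(8\kappa)$ in value. This is the $L_\infty$ SQP subproblem with a trust region.

**Lemma 2.** *We have $\phi^*\le\phi(S(y))\le\phi^*+M\|y-x^*\|^2+Mr^2/(8\kappa)$.*

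*Proof.* The first inequality follows from Lemma 1. By Taylor's theorem, the objective of (3) lies between $\phi(x')$ and $\phi(x')+M\|x'-y\|^2$. Comparing $S(y)$ with the feasible point $x^*$ gives the second. ∎

For $t\in\{0,-\eta,-2\eta,\dots,-2\}$, define the scaled models

$$G_i(u)=\frac{F_i(x)-\phi(S(x))+r\nabla F_i(x)^Tu+\frac{r^2}2u^T\nabla^2F_i(x)u}{Mr^2}-t=l_i(u)+u^TQ_iu .$$

Here $l_i$ is affine and $\|Q_i\|\le1/2$. The gradient of $l_i$ may be of order $1/r$.

By Lemma 2, the number $t^*=(\phi^*-\phi(S(x)))/(Mr^2)$ lies in $[-2,0]$. We call $t$ *good* if $|t-t^*|\le\eta$. A uniformly chosen $t$ is good with probability at least $\eta/3$.

**Lemma 3.** *If $t$ is good, then $|G_i(u^*)|\le2\eta$ for all $i$, and*

$$\max_iG_i(u)\ge\|u-u^*\|^2/\kappa-2\eta\qquad\text{for }\|u\|\le3 .$$

*Proof.* For $\|u\|\le3$, the point $x+ru$ lies in $B(x^*,4r)$. By (2), the Taylor remainder of $F_i$ there is at most $\frac12(\eta M/5)(3r)^2\le\eta Mr^2$. Hence $G_i(u)$ is within $2\eta$ of $(F_i(x+ru)-\phi^*)/(Mr^2)$. Now apply (A1) and Lemma 1. ∎

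Thus a prediction of the bounded quantity $u^{*T}Q_iu^*$ is also a prediction of $l_i(u^*)$, however steep $l_i$ is. We use such predictions to control the linear terms of a semidefinite relaxation.

The predictions come from a matrix $W\succeq0$ of order $n+2$ and trace one. Its unknown ideal value is

$$W^*=ww^T,\qquad w=\tfrac1{\sqrt2}\big(u^*,\,1,\,\sqrt{1-\|u^*\|^2}\big).$$

Let $E_i$ be $2Q_i$ bordered by zeros. For $e\in\mathbb R^n$ with $\|e\|\le1$, let $E_e=\bar e\,b^T+b\,\bar e^T$, where $\bar e=(e,0,0)$ and $b=(0,1,0)$. These matrices have norm at most one, and

$$\langle E_i,W^*\rangle=u^{*T}Q_iu^*,\qquad\langle E_e,W^*\rangle=e^Tu^* .$$

Given $W$, compute numbers $s_i$ and a vector $v$ such that

$$|s_i-\langle E_i,W\rangle|\le\eta,\qquad |e^Tv-\langle E_e,W\rangle|\le\eta\quad\text{for all }\|e\|\le1 .$$

A *test* is a pair $(q,E)$, consisting of a quadratic polynomial in $u$ and a matrix, of one of the forms

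$$\big(\eta G_i(u),\,0\big),\qquad\big((l_i(u)+s_i)^2,\,E_i\big),\qquad\big((e^Tv-e^Tu)^2,\,E_e\big).$$

If $t$ is good, every test satisfies

$$q(u^*)\le2\langle E,W-W^*\rangle^2+18\eta^2 . \tag{4}$$

Indeed, Lemma 3 gives $q(u^*)\le2\eta^2$ for the first form. For the other two, the quantity being squared is within $3\eta$ of $\langle E,W-W^*\rangle$.

Let $\mathcal K=\{(\mu,X):X\succeq\mu\mu^T,\ \operatorname{tr}X\le1\}$. Denote by $\bar q(\mu,X)$ the mean of $q$ under the normal distribution with mean $\mu$ and covariance $X-\mu\mu^T$. This mean is affine in $(\mu,X)$. Consider

$$\min_{(\mu,X)\in\mathcal K}\ \max_{(q,E)}\ \bar q(\mu,X). \tag{5}$$

The maximum over tests of the third form is the largest eigenvalue of $X-\mu v^T-v\mu^T+vv^T$. Hence (5) is a strictly feasible semidefinite program of polynomial size.

Its dual assigns nonnegative weights to the tests of the first two forms and a positive semidefinite matrix to the third. The weights and the trace sum to one. Diagonalizing the matrix gives a finitely supported probability distribution $\pi$ on tests. We solve (5) to duality gap $\eta^2$, obtaining $(\mu,X)\in\mathcal K$ and $\pi$ such that

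$$\max_{(q,E)}\bar q(\mu,X)\le\eta^2+\min_{(\mu',X')\in\mathcal K}\mathbb E_\pi\,\bar q(\mu',X'). \tag{6}$$

**Lemma 4.** *If $t$ is good and*

$$\mathbb E_\pi\langle E,W-W^*\rangle^2\le\eta^2, \tag{7}$$

*then $\|\mu-u^*\|^2\le1/(8\kappa)$.*

*Proof.* Insert $(\mu',X')=(u^*,u^*u^{*T})$ in (6). By (4) and (7), every test has $\bar q(\mu,X)\le21\eta^2\le\nu^2$, where $\nu=5\eta$.

Let $u$ be normal with mean $\mu$ and covariance $\Sigma=X-\mu\mu^T$. A variance is at most the second moment, so the three forms of tests give

$$\mathbb E\,G_i(u)\le25\eta,\qquad\|\Sigma^{1/2}\nabla l_i\|\le\nu,\qquad\|\Sigma\|\le\nu^2 .$$

Write $u=\mu+\Sigma^{1/2}\xi$ with $\xi$ standard normal. For fixed $i$,

$$G_i(u)-\mathbb E\,G_i(u)=a^T\xi+\xi^TA\xi-\operatorname{tr}A,$$

where $a=\Sigma^{1/2}(\nabla l_i+2Q_i\mu)$ and $A=\Sigma^{1/2}Q_i\Sigma^{1/2}$. Since $\|\mu\|\le1$ and $\operatorname{tr}\Sigma\le1$,

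$$\|a\|\le2\nu,\qquad\|A\|\le\nu^2/2,\qquad\|A\|_F\le\nu/2 .$$

Take $\theta=\sqrt\Lambda/\nu$, so that $\theta\|A\|\le1/4$. In an eigenbasis of $A$, with eigenvalues $\lambda_j$,

$$\ln\mathbb E\,e^{\theta(G_i-\mathbb EG_i)}=\sum_j\Big(\frac{\theta^2a_j^2}{2(1-2\theta\lambda_j)}-\theta\lambda_j-\tfrac12\ln(1-2\theta\lambda_j)\Big)\le\theta^2\big(\|a\|^2+2\|A\|_F^2\big)\le5\Lambda .$$

By Markov's inequality, $G_i-\mathbb EG_i>6\nu\sqrt\Lambda$ has probability at most $e^{-\Lambda}$. The probability that this happens for some $i$ is at most $1/4$.

The event $\|u\|>3$ has probability at most $1/9$, because $\mathbb E\|u\|^2\le1$. The event $\|u-u^*\|<\|\mu-u^*\|$ has probability at most $1/2$, by symmetry about $\mu$. Some $u$ therefore avoids all three events. For this $u$, Lemma 3 gives

$$\|\mu-u^*\|^2\le\|u-u^*\|^2\le\kappa\big(27\eta+30\eta\sqrt\Lambda\big)\le57\kappa\eta\sqrt\Lambda\le\frac1{8\kappa}.\qquad∎$$

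We cannot check (7), since $W^*$ is unknown. The next lemma shows that a random walk reaches it with adequate probability nevertheless.

Set $\gamma=\eta^2/8$, $T=\lceil2\gamma^{-2}\ln(n+2)\rceil$, and $H_0=0$. For $j=0,\dots,T-1$, the walk proceeds as follows.

1. Solve (5) for $W_j=e^{H_j}/\operatorname{tr}e^{H_j}$, obtaining $\mu_j$ and $\pi_j$ as in (6).
2. Draw a test $(q,E)$ from $\pi_j$. Set $H_{j+1}=H_j\pm\gamma E$, with an independent fair sign.

**Lemma 5.** *With probability at least $\frac12(n+2)^{-1/\gamma}$, some pair $(W_j,\pi_j)$ with $j<T$ satisfies (7).*

*Proof.* Let $\Psi_j=\ln\operatorname{tr}e^{H_j}-\langle H_j,W^*\rangle$. Then $\Psi_0=\ln(n+2)$. Also $\Psi_j\ge0$, since the largest eigenvalue of $H_j$ lies between the two terms.

We use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric matrices [19], together with $e^{\pm\gamma E}\preceq I\pm\gamma E+\gamma^2I$. They give

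$$\Psi_{j+1}\le\Psi_j\pm\gamma\langle E,W_j-W^*\rangle+\gamma^2 .$$

Put $Z_j=e^{-\Psi_j/\gamma}\le1$. If (7) fails at step $j$, then, conditionally on the past,

$$\mathbb E\,Z_{j+1}\ge Z_je^{-\gamma}\,\mathbb E_{\pi_j}\cosh\langle E,W_j-W^*\rangle\ge Z_je^{-\gamma}(1+4\gamma)\ge e^\gamma Z_j .$$

Let $\tau$ be the first $j<T$ at which (7) holds, or $T$ if there is none. The process $e^{-\gamma j}Z_j$, stopped at $\tau$, is a submartingale. Therefore

$$Z_0\le\mathbb E\,e^{-\gamma\tau}Z_\tau\le\Pr(\tau<T)+e^{-\gamma T}\le\Pr(\tau<T)+Z_0^2 .$$

Since $Z_0=(n+2)^{-1/\gamma}\le1/2$, the claim follows. ∎

### 3.2. The Algorithm and Its Convergence

The algorithm receives the constants in (A2)–(A4), a point $x^0$, a radius $r_0$, and a failure tolerance $\delta\in(0,1)$. Let $p_0=\frac\eta6(n+2)^{-1/\gamma}$. Iteration $k=0,1,\dots$ is as follows.

1. Set $x=x^k$ and $r=2^{-k}r_0$, and compute $S(x)$.
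2. Perform $\lceil p_0^{-1}\ln((k+2)^2/\delta)\rceil$ independent trials. In each, draw $t$ uniformly, run the walk, and compute $S(x+r\mu_j)$ for all $j<T$.
3. Let $x^{k+1}$ be a point with the least value of $\phi$ among those computed in Step 2.

A *basic step* is one step of the walk together with its subproblem (3) and the required function and derivative evaluations. The predictions and the convex subproblems are needed only to the stated tolerances. For rational quadratic data, a basic step thus takes time polynomial in the input length, $\kappa$, and $k$.

**Theorem 1.** *Assume (A1)–(A4). Let $r_0$ be admissible and $\|x^0-x^*\|\le r_0$. With probability at least $1-\delta$,*

$$\|x^k-x^*\|\le2^{-k}r_0\qquad\text{for all }k\ge0 .$$

*For an absolute constant $C$, the number of basic steps in iteration $k$ is at most*

$$\exp\big(C\kappa^4\ln n\ln m\big)\,\ln\frac{k+2}\delta .$$

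*Proof.* Suppose that $\|x^k-x^*\|\le r=2^{-k}r_0$. The radius $r$ is admissible. By Lemmas 4 and 5, each trial has probability at least $p_0$ of producing a $\mu_j$ with $\|\mu_j-u^*\|^2\le1/(8\kappa)$. If any trial does so, Lemma 2 gives

$$\phi(x^{k+1})\le\phi(S(x+r\mu_j))\le\phi^*+\frac{Mr^2}{4\kappa}.$$

Since $x^{k+1}\in B(x^*,2r)$, Lemma 1 then yields $\|x^{k+1}-x^*\|\le r/2$.

All trials fail with probability at most $\delta/(k+2)^2$, and these probabilities sum to less than $\delta$. The work bound follows from $1/\gamma=O(\kappa^4\ln m)$. ∎

The proof uses only that $\phi$ grows quadratically and is a maximum of smooth functions that agree at $x^*$. With the same conditions on the Hessians, it also applies to singular equations $h(x)=0$ satisfying $h(x^*)=0$ and $\|h(x)\|_\infty\ge\sigma\|x-x^*\|^2$. One takes the functions $\pm h_i$ as the $F_i$.

## 4. Examples That Match the Upper Bound

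Our examples have the same form as the example in [4]: minimize $z$ above a family of quadratics. Quadratic growth with a fixed constant requires an encoded problem whose solution is unique and stable at every distance. We construct such a problem first. Auxiliary symbols in this section are independent of those in Section 3.

### 4.1. Discrete Systems with a Stable Solution

Let $\sqrt N\le k\le N/\log_2N$ and $d=N/k$, so that $k\le N\le2^d$. A *block system* has finite alphabets $A_1,\dots,A_k$. Its unknown is a word $a\in\prod_jA_j$, and its equations have the form

$$E(a)=\sum_{j\in\operatorname{supp}E}E_j(a_j)=0,$$

with nonempty supports and integer-valued functions $E_j$.

The system is *$K$-regular* if $|E_j|\le K$, each support has at most $K$ elements, and each $j$ lies in at most $Kd$ supports. Let $\operatorname{dist}(a,a^*)$ count the positions at which two words differ. A solution $a^*$ is *$K$-stable* if every word $a$ violates at least $(d/K)\operatorname{dist}(a,a^*)$ equations.

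**Lemma 6.** *Fix $\Delta,\delta_0,\alpha>0$. There are a constant $K\ge1$ and a randomized procedure with the following properties for all large $N$.*

*Given $k$ and a 3-CNF formula with $N$ clauses and at most $\Delta$ occurrences per variable, the procedure runs in time polynomial in $2^d$. It either reports failure or returns a $K$-regular system with at most $4N$ equations and $|A_j|\le2^{6d}$.*

*If the formula is satisfiable, then with probability at least $2^{-\alpha N}$ it returns a system with a $K$-stable solution, from which one can read off an assignment violating at most $\delta_0N$ clauses.*

*Proof.* Fix $\beta\in(0,1/8)$, to be chosen at the end.

*Encoding.* Divide the clauses into $k$ groups of at most $2d$ clauses. Let $A_j$ consist of the assignments of bits to the variable *occurrences* in group $j$ that satisfy all its clauses. Then $|A_j|\le2^{6d}$, and there are at most $2^{3N}$ words.

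For each two consecutive occurrences of a variable, form the difference of their bits. There are at most $3N$ differences, and each group takes part in at most $12d$ of them.

Let $J=\lceil3/\beta\rceil$, and let $\mathcal P$ be the set of $\{-1,0,1\}$-vectors, indexed by the differences, with at most $J\theta N$ nonzero entries. Choose the constant $\theta\in(0,\beta^2]$ so small that $J\theta\Delta\le\delta_0$ and $|\mathcal P|\le2^{\beta N}$.

Let $V_i$ be the set of words with at most $i\theta N$ nonzero differences. For a word in $V_J$, give each variable the bit of its first occurrence. This assignment violates at most $\Delta J\theta N\le\delta_0N$ clauses.

If the formula is satisfiable, then $1\le|V_0|\le|V_J|\le2^{3N}$. Hence some $i<J$ satisfies

$$|V_{i+1}|\le2^{\beta N}|V_i| . \tag{8}$$

Let $L=\lceil\beta N\rceil\le2\beta N$, and let $q$ be the least integer with $(1-\beta)qL\ge\log_2|V_{i+1}|+3L$. Then

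$$qL\le\log_2|V_{i+1}|+16\beta N,\qquad3\le q\le5/\beta . \tag{9}$$

The procedure guesses $(i,q)$ among a constant number of possibilities. We condition on a correct guess.

*Hashing.* Set $Q=2^q$ and $D=\lceil640/\beta^2\rceil$. Draw $L$ independent hash functions

$$a\mapsto\sum_{t=1}^Dh_t(a_{j_t}),$$

where the $j_t$ are independent uniform positions and the $h_t:A_{j_t}\to\{1,\dots,Q\}$ are independent uniformly random functions. Report failure if some position is drawn more than $2DL/k$ times in total. By the Chernoff bound, this has probability at most $ke^{-DL/(3k)}=o(1)$.

Let $\Phi(a)$ list all differences and hash values of $a$. Call $a^*\in V_i$ *isolated* if, for every $a$, the lists $\Phi(a)$ and $\Phi(a^*)$ differ in at least $\theta d\operatorname{dist}(a,a^*)$ entries. We claim that each $a^*\in V_i$ is isolated with probability $1-o(1)$.

If $a\notin V_{i+1}$, more than $\theta N=\theta dk$ differences already distinguish the two words. So let $a\in V_{i+1}$, $s=\operatorname{dist}(a,a^*)\ge1$, and $\rho=s/k$. A hash function misses all $s$ positions with probability at most $e^{-\rho D}$. If it uses one of them, its two values agree with probability at most $1/Q$.

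Suppose first that $\rho D\ge q$. Each hash function then agrees with probability at most $2/Q$. The probability that fewer than $\beta L$ disagree is at most

$$2^L(2/Q)^{(1-\beta)L}\le2^{-L}/|V_{i+1}| .$$

The sum over these words is at most $2^{-L}$, and $\beta L\ge\theta ds$.

Suppose next that $\rho D<q$. Each hash function disagrees with probability at least

$$\tfrac78(1-e^{-\rho D})\ge\frac{7\rho D}{8(1+q)}\ge\frac{\rho D}{2q}\ge\frac{\rho D\beta}{10}.$$

The expected number of disagreements is thus at least $64ds$. By the Chernoff bound, there are fewer than $32ds$ with probability at most $e^{-8ds}$. At most $(k2^{6d})^s\le2^{7ds}$ words lie at distance $s$, so the sum over these words is at most $\sum_{s\ge1}2^{-ds}=o(1)$. This proves the claim.

*The system.* Draw $b$ uniformly from $\mathcal P\times\{1,\dots,DQ\}^L$ and return $\Phi(a)=b$. Absorb each right-hand side into one term of its equation. For a large constant $K\ge1/\theta$, this system is $K$-regular, and any isolated solution is $K$-stable.

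For each $a^*\in V_i$, with probability at least $1/2$, no failure is reported and $a^*$ is isolated. Distinct isolated words have distinct lists. By (8) and (9), the probability of success is therefore at least

$$\frac{|V_i|/2}{2^{\beta N}(DQ)^L}\ge\tfrac12\,2^{-\beta N(18+2\log_2D)} .$$

Since $\beta\log_2D\to0$ as $\beta\to0$, we can choose $\beta$ so that this exceeds $2^{-\alpha N}$, even after the constant loss from guessing $(i,q)$. ∎

### 4.2. Quadratic Constraints with Uniform Growth

Given a $K$-regular system, introduce variables $y=(y_1,\dots,y_k)$ with $y_j\in\mathbb R^{A_j}$. A word $a$ is represented by the vector $e(a)$ whose $j$th block is the coordinate vector $e_{a_j}$.

Greedy coloring divides the equations into at most $K^2d$ classes, each with pairwise disjoint supports. A class has at most $k$ equations.

Let $\mathcal S$ be a four-wise independent family of uniform sign vectors of length $\max_j|A_j|$. One of size polynomial in this length can be constructed in polynomial time [3]. We truncate its members when they multiply shorter vectors. For uniform $\chi\in\mathcal S$, the variable $\chi^Tw$ has second moment $\|w\|^2$ and fourth moment at most $3\|w\|^4$. Hölder's inequality gives

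$$\mathbb E|\chi^Tw|\ge\|w\|/\sqrt3 . \tag{10}$$

Consider the following quadratics, for all choices of signs, all $\chi\in\mathcal S$, and all classes $\mathcal C$:

$$\sum_j\pm(\|y_j\|^2-1),\qquad\sum_j\pm\chi^T(y_j-y_j\circ y_j),\qquad\frac1K\sum_{E\in\mathcal C}\pm\sum_{j\in\operatorname{supp}E}\sum_{c\in A_j}E_j(c)\,y_{jc}^2 . \tag{11}$$

Their quadratic parts are diagonal, with coefficients in $[-1,1]$. There are $2^{O(k+d)}$ of them.

**Lemma 7.** *Let $a^*$ be a $K$-stable solution and $y^*=e(a^*)$. All the functions (11) vanish at $y^*$, and their maximum $\psi$ satisfies*

$$\|y-y^*\|^2\le412K^4\,\psi(y)\qquad\text{for all }y .$$

*Proof.* The first assertion is immediate. Put $\epsilon_j=\big|\|y_j\|^2-1\big|+\|y_j-y_j\circ y_j\|$. The first two families and (10) give $\sum_j\epsilon_j\le3\psi(y)$. We claim that for each $j$ there is $a_j\in A_j$ with

$$\|y_j-e_{a_j}\|^2\le34\epsilon_j,\qquad\|y_j\circ y_j-e_{a_j}\|_1\le17\epsilon_j . \tag{12}$$

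If $\epsilon_j>1/8$, any $a_j$ works, since $\|y_j\|^2+1\le2+\epsilon_j\le17\epsilon_j$.

Otherwise, let $w$ be a nearest $0$–$1$ vector to $y_j$. Every real $t$ is within $2|t-t^2|$ of $\{0,1\}$, so $\|y_j-w\|\le2\epsilon_j$. Consequently $\big|\|w\|-1\big|\le3/8$, which forces $w$ to be a coordinate vector. Now (12) follows, using $\|y_j\circ y_j-w\|_1\le\|y_j-w\|\,\|y_j+w\|$.

Let $s=\operatorname{dist}(a,a^*)$. By stability, some class contains at least $s/K^3$ equations violated by $a$. The equations are integer-valued, so some function of the third family is at least $s/K^4$ at $e(a)$. By (12),

$$s/K^4\le\psi(y)+17\sum_j\epsilon_j\le52\,\psi(y).$$

Finally, $\|y-y^*\|^2\le2\|y-e(a)\|^2+4s\le(204+208K^4)\psi(y)$. ∎

If inactive constraints are permitted, the $2^k$ sign patterns are unnecessary. Let $n'=\sum_j|A_j|$ and $\omega=4n'N$. Consider

$$\pm(k-\|y\|^2),\qquad-\omega y_{jc},\qquad\pm\omega\Big(\sum_cy_{jc}-1\Big),\qquad\pm\omega\sum_{j\in\operatorname{supp}E}\sum_cE_j(c)y_{jc}, \tag{13}$$

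for all $j$, $c$, and $E$.

**Lemma 8.** *Suppose that the system has at most $4N$ equations and a $K$-stable solution $a^*$, and let $y^*=e(a^*)$. The maximum $\psi$ of the functions (13) satisfies $\psi(y^*)=0$ and $\|y-y^*\|^2\le76K^3\psi(y)$ for all $y$.*

*Proof.* Clearly $\psi(y^*)=0$. Write $\psi=\psi(y)\ge0$. If $\psi\ge k$, then $\|y-y^*\|^2\le2\|y\|^2+2k\le6\psi$. Assume therefore that $\psi<k$.

Delete the negative entries of $y$ and normalize each block, replacing a zero block by any probability vector. This gives probability vectors $y'_j$ with

$$\|y-y'\|_1\le3n'\psi/\omega\le\min\{1,\psi\}.$$

It follows that $k-\|y'\|^2\le4\psi$. Let $a_j$ index a largest entry of $y'_j$. Then $\|y'_j-e_{a_j}\|_1\le2(1-\|y'_j\|^2)$, so $\|y-e(a)\|_1\le9\psi$. The entries of $y-e(a)$ are at most $2$ in absolute value, so $\|y-e(a)\|^2\le18\psi$.

By regularity, the number of equations violated by $a$ is at most

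$$\sum_E|E(a)|\le4N\psi/\omega+K^2d\,\|y-e(a)\|_1\le10K^2d\,\psi .$$

Stability gives $\operatorname{dist}(a,a^*)\le10K^3\psi$. Hence $\|y-y^*\|^2\le(36+40K^3)\psi$. ∎

### 4.3. The Lower Bound Theorem

The *local problem* is the following. The input consists of rational quadratic functions $f,g$, a point $x^0$, an admissible radius $r_0\ge\|x^0-x^*\|$, and a tolerance $\varepsilon$. The output must lie within $\varepsilon$ of $x^*$ with probability at least $2/3$. Let $\ell$ be the binary length of the input.

**Theorem 2.** *Assume Gap-ETH, and fix $(R,\zeta,c_1,c_2)=(1,1,4,2)$. There are constants $\sigma,c>0$ such that:*

*(a) No randomized algorithm solves the local problem under (A1)–(A4) in time $\exp(c\ln n\ln m)\,\ell^{O(1)}$.*

*(b) No randomized algorithm solves it under (A2)–(A4), with $x^*$ merely feasible, in time $\exp((n+m)^{1/14})\,\ell^{O(1)}$.*

*Proof.* Apply Lemma 6 with $\alpha=\gamma_0/3$. For (a), take $k=\lceil\sqrt N\rceil$ and let the $G_i$ be the functions (11). For (b), take $k=\lfloor N/\log_2N\rfloor$ and use (13).

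From the coefficients, compute an integer $t^{-1}\ge32k$ that bounds every $\|\nabla G_i(y)\|$ on $\|y\|\le\sqrt k$. Form the NLP in $x=(u,z)$ given by

$$\min z\quad\text{subject to}\quad t^2G_i(u/t)-z\le0\quad\text{for all }i. \tag{14}$$

Suppose that the procedure of Lemma 6 has succeeded, and let $x^*=(ty^*,0)$. Assumption (A2) holds with $p=(0,1)$. The Hessians have norm at most $2$, and the gradients have norm at most $4$ on $B(x^*,1)$. By Lemmas 7 and 8, feasible points of this ball satisfy

$$z\ge\frac{\|u-ty^*\|^2}{412K^4},\qquad z\ge z^2 .$$

Thus (A3) holds with $\sigma=1/(824K^4)$. In case (a), Lemma 7 also gives (A1).

Take $x^0=0$, $r_0=tk$, and $\varepsilon=t/3$. Then $\|x^*\|\le r_0\le1/32=R_1/4$, so $r_0$ is admissible. From a point within $\varepsilon$ of $x^*$, rounding $u/t$ recovers $y^*$. This yields an assignment violating at most $\delta_0N$ clauses.

Now suppose that an algorithm as in (a) or (b) exists. Repeat the construction $O(2^{\alpha N})$ times, stopping the algorithm at its time bound on each instance. Accept if an assignment violating at most $\delta_0N$ clauses is found. Satisfiable formulas are accepted with probability at least $2/3$. Formulas with no such assignment are never accepted.

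In case (a), $n$, $m$, and $\ell$ are $2^{O(\sqrt N)}$, so $\ln n\ln m=O(N)$. For small enough $c$, each run takes time $2^{\alpha N+o(N)}$. In case (b), $n+m=O(N^{13})$ and $\ell=N^{O(1)}$, so each run takes time $2^{o(N)}$. In both cases the total time is $O(2^{\gamma_0N})$, contradicting Gap-ETH. ∎

As $t$ decreases, all constraint gradients of (14) at $x^*$ approach $(0,-1)$, and $x^0$ approaches $x^*$. The hard programs can therefore be taken with nearly parallel constraints, and with the starting point in any prescribed neighborhood of the solution.

## 5. Conclusions

Quadratic growth and MFCQ determine a minimum stably however ill-conditioned the active constraints are, but they do not keep other local minima away from it. With all constraints active and fixed constants, we can still converge to it linearly from any admissible ball, at a cost of $\exp(O(\log n\log m))$ convex subproblems per iteration, up to a logarithmic factor. Under Gap-ETH this exponent is optimal, and unidentified inactive constraints make the problem much harder.

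We do not claim that the dependence on $\kappa$ is optimal. It also remains open whether the same upper bound can be attained deterministically, and whether the factor $\sqrt{\ln m}$ in the admissibility condition (2) can be removed.
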